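# Global Predictor-Feedback Stabilization of Forward Complete, Asymptotically Controllable Systems Through Zooming Quantizers of Finite Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear systems with a known input delay of any length, measured through a fixed quantizer with a dead zone and an adjustable zoom. Koudohode and Bekiaris-Liberis stabilized such systems under four restrictions: global Lipschitzness, exponential stabilizability, a locally Lipschitz quantizer, and a small error-to-range ratio. We remove all four for quantizers of *finite ambiguity*, that is, quantizers for which only boundedly many states can be confused at every zoom value. Componentwise quantizers with monotone or with continuous components qualify, including those with three levels per component. For these quantizers and a locally Lipschitz plant, global stabilization by a controller with memory is possible exactly when the plant is forward complete and asymptotically controllable with small controls near the origin. Some condition on the quantizer is unavoidable, and for continuous semialgebraic quantizers finite ambiguity is necessary if all such plants are to be stabilized. For globally Lipschitz plants with a globally Lipschitz exponential stabilizer, we also treat quantizers of arbitrary ambiguity under a weaker ratio condition, with a fixed dwell time and an almost linear overshoot bound. An extension covers input quantization.

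## 1 Introduction

With exact measurements, predictor feedback compensates an input delay of any length in a forward complete, stabilizable system (Krstic, 2010; Karafyllis and Krstic, 2012). Quantization interferes with this. The predictor carries the measurement error across the whole delay interval, and for a nonlinear plant the amplification has no uniform bound. A single reading of a given zooming quantizer, however, has only a fixed relative precision.

Zooming quantizers with a fixed centre go back to Brockett and Liberzon (2000). Liberzon (2003, 2006) treats nonlinear plants, without delay or with a small one, assuming input-to-state stability (ISS) with respect to measurement errors and a range that is large compared with the error. More is known when the sensor can also move the centre of the quantizer. See Liberzon and Hespanha (2005) and De Persis and Isidori (2004) for delay-free nonlinear plants, and Zamani and Yang (2026) for recent linear results. With delay, such encoders give semiglobal stabilization of feedforward systems (De Persis, 2007) and of systems that are ISS with respect to measurement errors (Sailer and Wirth, 2009). For a fixed centre and a long input delay, Koudohode and Bekiaris-Liberis (2024) treat linear plants. Their nonlinear sequel (2025), cited below as [KB], is the closest work and the strongest nonlinear result we know in this setting. It has the four restrictions listed in the abstract, and it proposes semiglobal stabilization as the goal once global Lipschitzness is dropped.

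We improve Theorem 1 of [KB] as follows.

- For quantizers of finite ambiguity, Theorem 1 gives global stabilization under assumptions on the plant that are also necessary. The quantizer may be discontinuous and arbitrarily coarse.
- Theorem 2 covers every plant and quantizer admitted in Theorem 1 of [KB]. The allowed error-to-range ratio is larger by a factor exponential in the delay. For initial data of size $r$, the overshoot bound is a multiple of $r(1+|\ln r|)^p$, with $p>0$ as small as desired, instead of a power of $r$ greater than two.
- Theorem 3 shows that, in dimension at least two, the quantizer properties used in [KB] do not suffice without global Lipschitzness. This holds for every error-to-range ratio, even for semiglobal stabilization. Corollary 1 deduces an exact criterion for continuous semialgebraic quantizers.

The main idea is to vary the zoom as a means of measurement. Finitely many readings at different zoom values reduce the state to a short list of accurate candidates. Predictor-based steering then either succeeds or eliminates a candidate. Extracting fine information from a coarse record goes back to Delchamps (1989), and alternating steering with testing is in the spirit of Sontag (1981). We use the dead zone to obtain Lyapunov stability as in Liberzon (2003).

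Our controllers never measure the actuator state. In exchange, they store estimates and their own commands. Except in Theorem 2(a), they also use knowledge of the quantizer map. As in [KB], the model and the delay are known exactly.

Section 2 describes the problem and the design, and Section 3 proves the main theorem. Sections 4–6 treat globally Lipschitz plants, the converse result and input quantization. Section 7 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the maximum norm, and $\|\cdot\|_\infty$ the essential supremum norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Step functions are right-continuous, with finitely many jumps in bounded intervals.

## 2 Problem Formulation and Control Design

### 2.1 The Plant and the Predictor

Consider $\dot X(t)=f(X(t),U(t-D))$, with $X\in\mathbb R^n$, $U\in\mathbb R$ and $D>0$, written as

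$$\dot X(t)=f(X(t),u(0,t)),\qquad u_t=u_x,\qquad u(D,t)=U(t).\tag{1}$$

The initial data $X_0\in\mathbb R^n$ and $u_0\in L^\infty(0,D)$ are unknown. Put $\Xi(t)=|X(t)|+\|u(\cdot,t)\|_\infty$. A time $s$ is a *rest time* if $u(\cdot,s)=0$ almost everywhere.

Throughout, $f$ is locally Lipschitz and $f(0,0)=0$. We write $\varphi(t,Z,w)$ for the solution of $\dot X=f(X,w)$ with $X(0)=Z$.

**Assumption 1.** For every $Z$ and every $w\in L^\infty_{\rm loc}(\mathbb R_+)$, the solution $\varphi(t,Z,w)$ exists for all $t\ge0$.

**Assumption 2.** There is $\beta\in\mathcal{KL}$ such that every $Z$ admits an input $v_Z$ with $\|v_Z\|_\infty\le\beta(|Z|,0)$ and $|\varphi(t,Z,v_Z)|\le\beta(|Z|,t)$ for all $t\ge0$.

Assumption 2 holds, in particular, if a continuous feedback $\kappa$ with $\kappa(0)=0$ makes the delay-free plant globally asymptotically stable.

For a forward complete system, the states reachable in bounded time from a bounded set with uniformly bounded inputs form a bounded set (Lin, Sontag and Wang, 1996, Proposition 5.1). Hence

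$$\ell(t,r)=\sup\{|\varphi(s,Z,w)|:\ 0\le s\le t,\ |Z|+\|w\|_\infty\le r\}$$

is finite. By Gronwall's lemma it tends to zero as $r\to0$. Fix $g\in\mathcal K_\infty$ with $g(r)\ge\ell(D+1,r)$, and set

$$B(r,t)=2\beta\big(g(r),\max\{t-D,0\}\big).$$

Then $B(r,0)\ge2g(r)\ge2r$.

For every $Z$ and $T>D$ there is a step function $w_{Z,T}$ on $[0,T]$, vanishing on $[0,D)$, such that

$$|w_{Z,T}(t)|\le B(|Z|,0),\qquad |\varphi(t,Z,w_{Z,T})|\le B(|Z|,t),\qquad 0\le t\le T.\tag{2}$$

For $Z=0$ take $w_{0,T}=0$. Otherwise form the predictor $P=\varphi(D,Z,0)$. The input equal to $0$ on $[0,D)$ and to $v_P(t-D)$ afterwards satisfies (2) with $B/2$ in place of $B$. Approximate it almost everywhere on $[D,T]$ by step functions with the same bound. The solutions converge uniformly on $[0,T]$, so a sufficiently good approximation satisfies (2).

### 2.2 The Quantizer and Its Ambiguity

A *reading* with zoom $\mu>0$ returns $q(X/\mu)$, or equivalently $\mu q(X/\mu)$. We always assume that $q:\mathbb R^n\to\mathbb R^n$ is bounded on bounded sets and that, for some $0<\hat M<M$:

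**P0.** $q(X)=0$ if $|X|\le\hat M$, and $q(X)\ne0$ if $|X|>M$.

Only Theorem 2(a) uses an error bound, with $\Delta<M$:

**P1.** $|q(X)-X|\le\Delta$ if $|X|\le M$.

The plant-state quantizer of [KB] satisfies both, as one sees by setting $u=0$ in properties P1–P3 there.

Put $\Lambda=M/\hat M$. A *test at level* $b$ is a reading with $\mu=b/\hat M$. It is *passed* if the reading is zero. By P0,

$$\text{passed}\ \Rightarrow\ |X|\le\Lambda b,\qquad\qquad \text{failed}\ \Rightarrow\ |X|>b.\tag{3}$$

Let $Q(X)$ be the set of all limits of sequences $q(X_k)$ with $X_k\to X$. The graph of $Q$ is the closure of the graph of $q$.

**Definition.** A nonempty set $S\subset\mathbb R^n$ is *unresolved* if $\bigcap_{X\in S}Q(X/\mu)\ne\emptyset$ for every $\mu>0$. The *ambiguity* $N(q)\in\{1,2,\dots,\infty\}$ is the supremum of the cardinalities of unresolved sets.

For continuous $q$, the unresolved sets are the nonempty subsets of the classes

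$$[X]=\{Y:\ q(Y/\mu)=q(X/\mu)\text{ for all }\mu>0\}.$$

For any $q$,

$$[0]=\{0\},\quad\text{and a class meets each ray from the origin at most once.}\tag{4}$$

Indeed, suppose $X\neq0$ and $cX\in[X]$ with $0\le c<1$. For every $\mu$, we get $q(X/\mu)=q(c^kX/\mu)=0$ for large $k$. This contradicts P0.

Suppose now that $q(X)=(q^1(X_1),\dots,q^n(X_n))$. Each $q^i$ then satisfies P0.

*Continuous components.* Applying (4) to each $q^i$ gives $N(q)\le2^n$.

*Monotone (nondecreasing) components.* Let $\alpha_i^-<0<\alpha_i^+$ be the endpoints of the interval on which $q^i$ vanishes. Given $\xi\ne0$, take $\mu=\xi/\alpha_i^+$ if $\xi>0$, and $\mu=\xi/\alpha_i^-$ if $\xi<0$. The sign of $q^i(X_i/\mu)$ supplies $s_i\in\{-1,1\}$ with

$$s_i(X_i-\xi)\ge0.\tag{5}$$

If $X_i<\xi<Y_i$, monotonicity shows that $Q(X/\mu)$ and $Q(Y/\mu)$ are disjoint. Thus $N(q)=1$. An example is the three-level quantizer with $q^i(s)=0$ for $|s|\le1$ and $q^i(s)=\operatorname{sign}s$ otherwise.

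### 2.3 The Switched Predictor-Feedback Law

A *sampled law* takes readings at times $t_1<t_2<\cdots$, finitely many in each bounded interval. The readings up to $t_j$ determine $t_{j+1}$, a constant zoom on $(t_j,t_{j+1}]$, and a bounded, piecewise continuous input on $[t_j,t_{j+1})$. Under Assumption 1, such a law yields a unique global solution with $X$ locally absolutely continuous, whatever the regularity of $q$.

Let $N=N(q)<\infty$ and fix $\Omega\in(0,1)$. For $a>0$ define

$$c_0=2g(g(a)),\qquad c_i=4\Lambda B(c_{i-1},0)\quad(1\le i\le N),\qquad \varepsilon=\frac{\Omega a}{2\Lambda}.\tag{6}$$

The function $\Gamma(a)=3c_N$ belongs to $\mathcal K_\infty$. Let $L_a$ be a Lipschitz constant of $f$ in $X$ on $\{|X|\le2c_N,\ |U|\le c_N\}$. Choose $T=T(a)>D$ and define $\eta=\eta(a)$ so that

$$B(c_N,T)\le\varepsilon,\qquad \eta=\varepsilon e^{-NL_aT}.\tag{7}$$

**Zooming out.** Keep $U=0$. At time $D+j$, for $j=1,2,\dots$, test at level $\ell_j=\ell(D+j,j)$. Let $J$ be the index of the first passed test.

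**Zooming in.** From time $D+J$, run consecutive *stages* with bounds $a_k=\Omega^k\Lambda\ell_J$, for $k=0,1,\dots$. A stage with bound $a$ has three steps.

**S1.** Keep $U=0$ for one time unit, then test at level $2\varepsilon$. If the test is passed, the stage ends.

**S2.** Keep $U=0$ for another time unit and perform the scan of Lemma 1 below, with radius $g(a)$ and accuracy $\eta$. It returns a list of at most $N$ candidates for the current state.

**S3.** Run trials $i=1,2,\dots$. At the start $s$ of trial $i$, choose a member $Z$ of the list, called the *leader*, and let $w=w_{Z,T}$. Using the model, find the first $\vartheta\in[0,T]$ at which $|\varphi(\vartheta,Z',w)|=c_i$ for some member $Z'$. If there is none, put $\vartheta=T$. Apply

$$U(s+t)=\begin{cases}w(t+D),&0\le t<\vartheta-D,\\ 0,&\vartheta-D\le t<\vartheta.\end{cases}\tag{8}$$

At time $s+\vartheta$, replace each member $Z'$ by $\varphi(\vartheta,Z',w)$ and make one test, as follows.

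| Case | Test level | If passed | If failed |
|---|---|---|---|
| $\vartheta<T$ | $2B(c_{i-1},0)$ | delete a member of norm $c_i$ | delete the leader |
| $\vartheta=T$ | $2\varepsilon$ | end the stage | delete the leader |

Stopping at $\vartheta$ prevents a wrong leader from driving the true state far away, even when $T$ is very long.

## 3 Stability Under State Quantization

**Theorem 1.** *Let $D>0$, and let $q$ satisfy P0 and $N(q)<\infty$.*

*(i) Under Assumptions 1 and 2, the design of Section 2.3 is a sampled law. There is $\bar\beta\in\mathcal{KL}$ such that, for all $X_0\in\mathbb R^n$ and $u_0\in L^\infty(0,D)$, the unique closed-loop solution satisfies*

$$|X(t)|+\|u(\cdot,t)\|_\infty\le\bar\beta\big(|X_0|+\|u_0\|_\infty,\ t\big),\qquad t\ge0.\tag{9}$$

*(ii) If, in addition, $q$ is componentwise with monotone components, a modified sampled law achieves (9) with a dwell time. That is, for each $r$ there is $\tau(r)>0$ such that readings are at least $\tau(r)$ apart whenever $\Xi(0)\le r$.*

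*(iii) If any controller achieves (9) for all initial data, even from exact measurements, then Assumptions 1 and 2 hold.*

We need one lemma for the scan and one for the trials.

**Lemma 1.** *For every radius $b>0$ and accuracy $\eta>0$, there is a finite schedule of reading times in $(0,1)$ and zoom values with the following property. Let $s$ be a rest time with $|X(s)|\le b$, and let $U=0$ on $[s,s+1)$. Then the schedule, started at $s$, determines at most $N$ points of norm at most $g(b)$, one of which is within $\eta$ of $X(s+1)$.*

*Proof.* By uniform continuity, choose $\eta'>0$ such that $|\varphi(1,Z,0)-\varphi(1,Y,0)|\le\eta$ whenever $|Z|,|Y|\le b$ and $|Z-Y|\le\eta'$. Enumerate the positive rationals as $\mu_1,\mu_2,\dots$. For $y=(y_1,\dots,y_K)$, let $S_K(y)$ consist of all $Z$ with $|Z|\le b$ such that

$$\text{for each }j\le K\text{ there is }Z'\text{ with }|Z'-Z|\le1/K\text{ and }q(Z'/\mu_j)=y_j.$$

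We claim that, for some $K$, no set $S_K(y)$ contains $N+1$ points at mutual distances at least $\eta'$.

Otherwise, for each $K$ there are a record $y^K$ and such points $Z^{0,K},\dots,Z^{N,K}$. Along a subsequence, these converge to distinct points $Z^0,\dots,Z^N$. For fixed $j$, the sequence $y^K_j$ is bounded, and each of its limit points along that subsequence lies in $\bigcap_iQ(Z^i/\mu_j)$. Thus $\bigcap_iQ(Z^i/\mu)\ne\emptyset$ for rational $\mu$. Since $Q$ is locally bounded and has a closed graph, the same holds for all $\mu>0$. This gives an unresolved set of $N+1$ points, a contradiction.

Fix $K$ as in the claim. Choose $h\in(0,1/K)$ such that $|\varphi(t,Z,0)-Z|\le1/K$ for $t\le Kh$ and $|Z|\le b$. For $j\le K$, read with zoom $\mu_j$ at time $s+jh$. The resulting record $y$ satisfies $X(s)\in S_K(y)$.

A maximal $\eta'$-separated subset of $S_K(y)$ has at most $N$ points, and one of them is within $\eta'$ of $X(s)$. Its image under $\varphi(1,\cdot,0)$ is the required list. ∎

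**Lemma 2.** *Suppose S3 starts at a rest time with at most $N$ candidates of norm at most $c_0$, one of them within $\eta$ of $X$. Then it ends after at most $N$ trials, each of duration in $(D,T]$, at a rest time with $|X|\le\Omega a$. Throughout, $\Xi\le\Gamma(a)$. If there is only one candidate, there is one trial, it lasts $T$, and its test is passed.*

*Proof.* Suppose trial $i\le N$ starts at a rest time $s$, with all members of norm at most $c_{i-1}$. Since $w=0$ on $[0,D)$, their norms on $[0,D]$ are at most $g(c_{i-1})<c_i$. Hence $\vartheta>D$.

By (8), the plant receives exactly $w$ during the trial, and $s+\vartheta$ is a rest time. All members stay in the ball of radius $c_i$. So these properties pass to the next trial, and the members and $X$ solve the same equation with the same input. That input is bounded by $c_N$.

Fix a member initially within $\eta$ of $X$, and call it *true*. By (7) and Gronwall's lemma, it remains within $\varepsilon$ of $X$ during the first $N$ trials, as long as it is on the list. We show that each deleted member is farther than $\varepsilon$ from $X$. Write $B_i=B(c_{i-1},0)$, so that $B_i>\varepsilon$, and use (2) and (3).

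- If $\vartheta<T$ and the test is passed, then $|X|\le2\Lambda B_i=c_i/2$. The deleted member has norm $c_i$.
- If $\vartheta<T$ and the test fails, then $|X|>2B_i$. The leader has norm at most $B_i$.
- If $\vartheta=T$ and the test fails, then $|X|>2\varepsilon$. The leader has norm at most $B(c_{i-1},T)\le\varepsilon$.

The true member is therefore never deleted. Every trial either deletes another member or ends the stage, so the number of trials is at most the initial length of the list. The last trial has $\vartheta=T$ and a passed test, which gives $|X|\le2\Lambda\varepsilon=\Omega a$. Throughout, $\Xi\le(c_N+\varepsilon)+c_N\le\Gamma(a)$. ∎

*Proof of Theorem 1.* (i) Consider a stage that starts at a rest time with $|X|\le a$. By (3) and the two lemmas, it ends at a rest time with $|X|\le\Omega a$, and it satisfies $\Xi\le\Gamma(a)$. It takes finitely many readings and lasts between $1$ and $2+NT(a)$.

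Let $\Xi(0)\le j$, where $j\ge1$ is an integer. By the definition of $\ell_j$, zooming out ends with $J\le j$. The time $D+J$ is a rest time, and $|X(D+J)|\le a_0$. All stages are therefore well defined, and the readings do not accumulate. We verify three properties.

*Uniform boundedness.* For all $t$, $\Xi(t)\le\max\{\ell_j+j,\ \Gamma(\Lambda\ell_j)\}$.

*Uniform convergence.* There are at most $j$ possible values of $a_0$. Hence stage $k$ starts before a time depending only on $j$ and $k$. From then on, $\Xi\le\Gamma(\Omega^k\Lambda\ell_j)$.

*Stability.* Given $\epsilon_0>0$, choose $k$ with $\Gamma(\Omega^k\Lambda\ell_1)\le\epsilon_0$. If $\Xi(0)$ is small enough, the solution with $U\equiv0$ satisfies $\Xi\le\min\{\epsilon_0,\Omega^k\ell_1\}$ on $[0,D+1+k]$. Then $J=1$, and each stage $i<k$ ends at S1, whose test level is $\Omega^{i+1}\ell_1$. The closed loop thus has $U=0$ until stage $k$ starts at time $D+1+k$. Hence $\Xi\le\epsilon_0$ for all time.

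It follows that $\sup\{\Xi(s):s\ge t,\ \Xi(0)\le r\}$ is finite, nondecreasing in $r$ and nonincreasing in $t$. It tends to zero both as $t\to\infty$ and as $r\to0$. Such a function has a $\mathcal{KL}$ majorant, which proves (9).

(ii) Zoom out as before, and now put $a_k=\Omega^kg(\Lambda\ell_J)$ and $\eta_k=\eta(a_k)$. One scan gives, at the rest time $D+J+1$, an estimate $Z$ with $|X-Z|\le\eta_0/(4\sqrt n)$. At that time $|X|\le a_0$.

From then on, let $\dot Z=f(Z,U(t-D))$ between corrections. The corrections imitate a moving-centre encoder (Liberzon and Hespanha, 2005), with (5) taking the place of the moving centre.

Let $L_*>0$ be a Lipschitz constant of $f$ in $X$, for the maximum norm, on $\{|X|,|U|\le2\Gamma(a_0)\}$. Read with period $1/(17nL_*)$, in cycles of $n$ readings. Suppose that $|X-Z|_\infty\le E\le\eta_0/(4\sqrt n)$ at the start of a cycle, and that $\Xi\le\Gamma(a_0)$. Over the cycle, $X-Z$ varies by at most $(e^{1/17}-1)E\le E/16$ in the maximum norm.

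At the $i$th reading, use (5) with a nonzero $\xi$ such that $|\xi-Z_i|\le E/16$. At the end of the cycle,

$$-E/8\le s_i(X_i-Z_i)\le17E/16.$$

Adding $s_iE/2$ to each $Z_i$ gives $|X-Z|_\infty\le5E/8$. Thus, as long as $\Xi\le\Gamma(a_0)$, we have during cycle $m=0,1,\dots$

$$|X-Z|\le\bar E:=(5/8)^m\eta_0/3.$$

A stage with bound $a_k$ is now started only when $\bar E\le\eta_k/3$, which holds initially for $k=0$. It consists of a single trial without the closing test. Its list is $\{0\}$ if $|Z|\le2\eta_k/3$, and $\{Z\}$ otherwise. In both cases the candidate is within $\eta_k$ of $X$ and has norm at most $2a_k\le c_0$.

By Lemma 2, the stage satisfies $\Xi\le\Gamma(a_k)$ and ends at a rest time with $|X|\le a_{k+1}$. Repeat it until $\bar E\le\eta_{k+1}/3$, and then pass to $k+1$. By induction over the stages, the bounds on $\Xi$ and on $|X-Z|$ hold for all time.

The timetable of stages and readings depends only on $J$, and each $k$ is used finitely often. A stage applies $U=0$ if $|X|\le\eta_k/3$ at its start. The three properties in (i) therefore follow as before. Finally, $J\le\max\{1,\lceil r\rceil\}$, and each value of $J$ involves one scan followed by periodic readings. This gives $\tau(r)>0$.

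(iii) On $[0,D]$ the plant is driven by the arbitrary input $u_0$ from the arbitrary state $X_0$. So every solution of the delay-free plant exists on $[0,D]$, and concatenation gives Assumption 1. For $X_0=Z$ and $u_0=0$, the input $v_Z=u(0,\cdot)$ satisfies Assumption 2 with $\beta=\bar\beta$. ∎

## 4 Exponential Estimates for Globally Lipschitz Systems

We return to the plants of [KB], without requiring differentiability.

**Assumption 3.** There is $L>0$ with $|f(X,U)-f(Y,V)|\le L|X-Y|+L|U-V|$ everywhere. A feedback $\kappa$ with $\kappa(0)=0$ and global Lipschitz constant $\kappa_0$ makes $\dot X=f(X,\kappa(X))$ globally exponentially stable.

As in [KB, Remark 1] (see Khalil, 2002, Lemma 4.6), there are then $M_\sigma\ge1$ and $\sigma,b_3>0$ such that solutions of $\dot X=f(X,\kappa(X)+d)$ satisfy

$$|X(t)|\le M_\sigma e^{-\sigma(t-s)}|X(s)|+b_3\|d\|_{L^\infty(s,t)},\qquad t\ge s.\tag{10}$$

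**Theorem 2.** *Let Assumption 3 and P0 hold, together with one of the following conditions:*

*(a) P1 holds and $b_3\kappa_0e^{LD}\Delta/M<1$;*

*(b) $N(q)<\infty$.*

*Then there is $\omega>0$ with the following property. For each $p\in(0,1]$ there are a constant $C$ and a sampled law, with a positive dwell time between readings that is independent of the initial data, such that*

$$\Xi(t)\le C\,\Xi(0)\big(1+|\ln\Xi(0)|\big)^pe^{-\omega t},\qquad t\ge0.\tag{11}$$

*The right side is read as zero if $\Xi(0)=0$. In case (b), any $\omega\in(0,\sigma/N(q))$ is admissible.*

**Remark 1.** In the notation of [KB], the hypothesis of their Theorem 1 implies $\Delta/M<M_4/(M_5(1+\lambda)(1+M_0)^2)$. Their constants satisfy $M_5\ge\kappa_0e^{LD}$, $1+\lambda>(1+b_3)e^D$, $M_0\ge e^D$ and $1/M_4\ge1+\kappa_0e^{LD(1+\kappa_0)}$. That hypothesis therefore requires

$$b_3\kappa_0e^{LD}\frac{\Delta}{M}<\frac{e^{-3D}}{1+\kappa_0e^{LD(1+\kappa_0)}},$$

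whereas (a) has $1$ on the right. The estimate stated in [KB] is proportional to a power of $\Xi(0)$ greater than two. Setting $t=0$ shows that it can only apply to data bounded away from zero. Estimate (11) holds for all data.

**Remark 2.** The exponent $p=0$ is impossible in general for sampled laws. Take $\dot X=X+U(t-D)$. Along the zero solution, (11) forces $U=0$, and there are finitely many readings in any interval $[0,t]$. By P0, a sufficiently small $X_0$ with $u_0=0$ produces the same readings. Then $X(t)=e^tX_0$, which rules out a linear bound.

The proof again separates zooming in from capturing the state.

**Lemma 3.** *Under the hypotheses of Theorem 2 there are $C,\omega>0$ such that, from a rest time $0$ with a known bound $|X(0)|\le a$, a sampled law achieves $\Xi(t)\le Cae^{-\omega t}$. Its dwell time is positive and independent of $a$. In case (b), $\omega$ can be any number in $(0,\sigma/N)$.*

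*Proof.* (a) Choose $h>0$, then $T\ge D$, and then $\omega>0$, so that

$$\gamma:=b_3\kappa_0e^{L(D+h)}\frac\Delta M<1,\qquad M_\sigma e^{-\sigma T}+\gamma=e^{-\omega(T+D+h)}.$$

Let $R(t)=ae^{LD+\sigma T-\omega t}$. At time $jh$, for $j\ge0$, read with zoom $\mu_j=R(jh)/M$. On $[jh,(j+1)h)$ apply

$$U=\kappa(P),\qquad \dot P=f(P,\kappa(P)),\qquad P(jh)=\varphi\big(D,\ \mu_jq(X(jh)/\mu_j),\ u(\cdot,jh)\big).$$

Here $u(\cdot,jh)$ is known from the stored commands, because $0$ is a rest time.

Suppose $|X(jh)|\le R(jh)$. By P1 and Gronwall's lemma, for $t\in[jh,(j+1)h)$,

$$|P(t)-X(t+D)|\le e^{L(D+h)}\frac\Delta MR(jh).\tag{12}$$

With $d(t)=U(t-D)-\kappa(X(t))$, it follows that $b_3|d(t+D)|\le\gamma R(jh)$ on that interval.

We prove $|X(t)|\le R(t)$ by induction over intervals of length $D$. For $t\le D$,

$$|X(t)|\le e^{LD}a=e^{-\sigma T}R(0)\le R(T+D+h)\le R(t).$$

Now let $t>D$, and assume the bound on $[0,t-D]$. If $t\le D+T$, then (10) with $s=D$ gives

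$$|X(t)|\le(M_\sigma e^{-\sigma T}+\gamma)R(0)=R(T+D+h)\le R(t).$$

If $t>D+T$, then (10) with $s=t-T$ gives

$$|X(t)|\le(M_\sigma e^{-\sigma T}+\gamma)R(t-T-D-h)=R(t).$$

Finally, (12) yields $|U(t)|\le\kappa_0\big(R(t+D)+e^{L(D+h)}R(t-h)\big)$. This gives the bound on $\Xi$.

(b) Use the stages of Section 2.3 with bounds $\Omega^ka$, taking

$$g(r)=e^{L(D+1)}r,\qquad \beta(r,t)=(1+\kappa_0)M_\sigma re^{-\sigma t},\qquad L_a=L.$$

The ratios $c_i/a$ are independent of $a$ and $\Omega$. Hence (7) holds with $T=D+\sigma^{-1}\ln(C_0/\Omega)$, where $C_0>1$ is independent of both. The ratio $\eta/a$ is then independent of $a$.

The rescaled state $X/a$ obeys the vector field $f(a\,\cdot,a\,\cdot)/a$, which has the same Lipschitz constant. In Lemma 1, the choices of $\eta'$, $K$ and $h$ need depend on the plant only through $L$. So the scan for $a=1$ works for every $a$ after its zooms are multiplied by $a$. All readings are therefore at least $\min\{h,D\}$ apart.

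Each stage lasts at most $2+NT$, and $\Gamma$ is linear. This gives exponential decay at the rate $\ln(1/\Omega)/(2+NT)$, which tends to $\sigma/N$ as $\Omega\to0$. ∎

**Lemma 4.** *Let Assumption 3 and P0 hold, let $U=0$ and $\tau\in(0,1]$, and put $\rho=|X(D)|$. There is a search using tests at times $D+\tau,D+2\tau,\dots$ which, if $\rho>0$, ends after $J-1$ tests and returns a number $a$ such that*

$$|X(D+J\tau)|\le a\le e\Lambda\rho\,e^{2LJ\tau},\qquad J\le2\log_2(1+|\ln\rho|)+C_1.$$

*The constant $C_1$ depends only on $L$ and $\Lambda$. If $\rho=0$, the search never ends.*

*Proof.* We use doubling followed by bisection, as in unbounded search (Bentley and Yao, 1976), on the levels $e^m$ with $m\in\mathbb Z$. For $t,s\ge D$,

$$|X(t)|\le e^{L|t-s|}|X(s)|.\tag{13}$$

First test $m=0$. If it fails, test $m=1,2,4,\dots$ until a test is passed. If it is passed, test $m=-1,-2,-4,\dots$ until a test fails. When $\rho=0$, no test fails.

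Let $\rho>0$. The test with $|m|=2^i$ is test number $i+2$. By (3) and (13), it ends the doubling if

$$2^i>|\ln\rho|+L(i+2)+\ln\Lambda.$$

Doubling therefore ends at an index $i\le\log_2(1+|\ln\rho|)+C_2$, with $C_2$ depending only on $L$ and $\Lambda$.

We now have integers $m_-<m_+$ with $m_+-m_-\le2^i$, such that a test at $m_-$ has failed and a test at $m_+$ has been passed. At most $i$ bisection steps, each preserving this property, give $m_+=m_-+1$. Thus $J\le2i+3$.

Put $a=\Lambda e^{m_++LJ\tau}$. The passed test and (13) give $|X(D+J\tau)|\le a$. The failed test and (13) give $e^{m_-}<\rho e^{LJ\tau}$, which yields the upper bound on $a$. ∎

*Proof of Theorem 2.* Take $\omega$ from Lemma 3 and put $\tau=\min\{1,\ p\ln2/(4L+2\omega)\}$. Run the search of Lemma 4, and start the law of Lemma 3 at the rest time $D+J\tau$.

On $[0,D]$ we have $\Xi\le2e^{LD}\Xi(0)$. If $\rho=0$, then $\Xi=0$ afterwards. Otherwise, (13) and the two lemmas give, for all $t\ge D$,

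$$\Xi(t)e^{\omega t}\le C'\rho\,e^{(2L+\omega)J\tau}\le C''\rho\,(1+|\ln\rho|)^p,$$

with constants independent of the initial data. The right side is nondecreasing in $\rho$ because $p\le1$. Since $\rho\le e^{LD}\Xi(0)$, estimate (11) follows. ∎

## 5 Necessity of a Condition on the Quantizer

We now allow any deterministic, nonanticipative controller with locally unique closed-loop solutions. It may read $q(X/\mu)$ continuously, vary $\mu$ freely, use unlimited memory and know $u$ exactly. We call such a controller *causal*. We use only the following property: if two closed-loop solutions have the same $u_0$ and satisfy $[X(t)]=[\tilde X(t)]$ on $[0,T]$, then their inputs $U$ agree on $[0,T)$.

**Theorem 3.** *Let $D>0$, let $q$ satisfy P0, and suppose some class $[X]$ contains a nonconstant $C^\infty$ arc. Then there are a $C^\infty$ vector field $f$ and a $C^\infty$, globally Lipschitz feedback $\kappa$, with $\kappa(0)=0$, such that*

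$$|f(X,U)|\le\frac{12\ln10}{D}|X|,\qquad f(X,\kappa(X))=-\frac{\ln10}{D}X,$$

*and the following holds. For every causal controller, some solution with $u_0=0$ and with $X_0$ in a fixed compact subarc is unbounded.*

*Proof. Step 1: coordinates.* Let $Y$ be the arc. By (4), $Y\ne0$ and its direction is not constant. So $Y$ and $Y'$ are linearly independent at some point. Choose linear forms $l,\tilde l$ with $l(Y)=\tilde l(Y')=1$ and $l(Y')=\tilde l(Y)=0$ there. Then $\tilde l/l$ is a regular parameter on a nearby subarc. After rescaling $\tilde l$, we obtain a smooth subarc $Y(\theta)$, $\theta\in[0,1]$, with $l(Y(\theta))>0$ and $\tilde l(Y(\theta))=\theta\,l(Y(\theta))$.

On the open cone $\{0<\tilde l<l\}$ define

$$\theta(X)=\frac{\tilde l(X)}{l(X)},\qquad z(X)=\log_{10}\frac{l(X)}{l(Y(\theta(X)))}.$$

Both gradients are $O(1/l)=O(10^{-z})$.

*Step 2: the plant.* Choose the following smooth functions.

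- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1/2,\infty)$.
- $\varrho$ has compact support in $(0,1)$ and equals $1$ on $[1/9,8/9]$.
- $\psi$ takes values in $[0,1]$, has support in $(-1/2,1/2)$, and satisfies $\psi(0)=1$.
- $\delta$ has period $1$. On the eight disjoint intervals $[\frac j{10}+\frac1{90},\frac j{10}+\frac8{90}]$, $j=1,\dots,8$, it takes the constant values $-4,-3,-2,-1,1,2,3,4$, respectively.

Put $\kappa=0$ outside the cone, and inside it let

$$\kappa(X)=\varrho(\theta)\Big(\chi(z+1)+\sum_{k\ge0}\chi(z-k)\,\delta(10^k\theta)\Big).$$

The sum is locally finite, and the support of $\kappa$ is a closed subset of $\mathbb R^n$ contained in the cone. Hence $\kappa$ is smooth and vanishes near the origin. On its support $z\ge-1$, the $z$-derivative is bounded, and the $\theta$-derivative is $O(10^z)$. So $\nabla\kappa$ is bounded. Define

$$f(X,U)=\frac{\ln10}{D}\Big(12-13\,\psi\big(U-\kappa(X)\big)\Big)X.$$

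This has the two properties displayed in the theorem.

*Step 3: a scalar equation.* Rescale time so that $D=2$. Consider only numbers $\theta=0.j_0j_1j_2\ldots$ with decimal digits in $\{1,\dots,8\}$. Put

$$v_0=1,\qquad v_{k+1}=v_k+\delta(10^k\theta).$$

The digit $j_k$ selects $v_{k+1}-v_k$ freely from $\{\pm1,\dots,\pm4\}$.

For $X_0=Y(\theta)$ and $u_0=0$, the solution is $X(t)=10^{z(t)}Y(\theta)$, where

$$\dot z=6-\tfrac{13}2\,\psi\big(W(t)-\kappa_\theta(z)\big),\qquad z(0)=0.\tag{14}$$

Here $W(t)=u(0,t)$ and $\kappa_\theta(z)=\kappa(10^zY(\theta))$. On $[k-\frac12,k+1]$, the function $\kappa_\theta$ lies between $v_k$ and $v_{k+1}$. On $(-\infty,k+1]$, it depends only on $j_0,\dots,j_k$.

*Step 4: choosing the digits.* Fix a causal controller. We construct digits $j_0,\dots,j_{k-1}$ and a time $t_k\le k$ such that, for all $\theta$ with this prefix:

1. $z$ is the same function on $[0,t_k]$, and it first reaches $k$ at $t_k$;
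2. $W$ is the same function on $[0,t_k+2)$;
3. the set $\{t\in[t_k,t_k+1]:|W(t)-v_k|<\frac12\}$ has measure at most $\frac12$.

For $k=0$ take $t_0=0$, since $W=0$ on $[0,2)$ and $v_0=1$.

Assume the three properties for $k$. Let $A_+$ and $A_-$ be the subsets of $[t_k,t_k+1]$ on which $W>v_k-\frac12$ and $W<v_k+\frac12$, respectively. By property 3, their measures add up to at most $\frac32$. So one of them has measure at most $\frac34$. Suppose it is $A_+$; the other case is symmetric, with negative increments.

The open intervals of length one centred at $v_k+1,\dots,v_k+4$ are disjoint. Hence we can choose $j_k$ so that $v_{k+1}>v_k$ and

$$\operatorname{meas}\{t\in[t_k,t_k+2):|W(t)-v_{k+1}|<\tfrac12\}\le\tfrac12.\tag{15}$$

Suppose $z$ did not reach $k+1$ during $[t_k,t_k+1]$. Since $\dot z\ge-\frac12$, it would stay in $[k-\frac12,k+1]$, where $\kappa_\theta\ge v_k$. By (14), we would have $\dot z=6$ outside $A_+$. Then

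$$z(t_k+1)-k\ge6\cdot\tfrac14-\tfrac12\cdot\tfrac34>1,$$

a contradiction. So $z$ first reaches $k+1$ at a time $t_{k+1}\le t_k+1$.

Up to that time, (14) is the same equation for all $\theta$ with the extended prefix. This gives property 1 for $k+1$. At each time up to $t_{k+1}$, the states $10^{z(t)}Y(\theta)$ lie in one class, so causality gives property 2. Property 3 follows from (15).

For the number $\theta$ with all the chosen digits, $|X(t_k)|=10^k|X_0|$ for every $k$. ∎

**Remark 3.** For $n\ge2$, Theorem 3 applies to quantizers allowed in [KB] with any prescribed $0<\Delta<M$. Let $H$ be a Lipschitz self-map of the unit sphere that is constant on a small cap and moves no point by more than $\Delta/(2M)$. With $s(r)=\max\{r-\Delta/4,0\}$, put

$$q_1(X)=s(|X|)\,H(X/|X|),\qquad q_1(0)=0,\qquad q_2(u)=s(|u|)\operatorname{sign}u.$$

These maps are Lipschitz and vanish for arguments of norm at most $\Delta/4$. When $|X|+\|u\|_\infty\le M$, their errors are at most $3\Delta/4$ and $\Delta/4$, respectively. They always lower $|X|+\|u\|_\infty$ by at most $\Delta/2$. So they satisfy P1–P3 of [KB], while the cap lies in a single class of $q_1$. The plant of Theorem 3 satisfies Assumptions 1 and 2 of [KB], except for global Lipschitzness of $f$.

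**Corollary 1.** *Let $D>0$, and let $q$ be continuous and semialgebraic, for example piecewise affine with finitely many pieces, and satisfy P0. The following are equivalent:*

1. *For every plant on $\mathbb R^n$ satisfying Assumptions 1 and 2, some causal controller achieves (9).*
2. *Every class $[X]$ is finite.*
3. *$N(q)<\infty$.*

*Proof.* We use three standard facts (Bochnak, Coste and Roy, 1998, Chapter 2). First, by the Tarski–Seidenberg theorem, the set $\{(X,Y):Y\in[X]\}$ is semialgebraic. Second, the finite fibres of a semialgebraic family have bounded cardinality, so 2 implies 3. Third, an infinite semialgebraic set contains a nonconstant $C^\infty$ arc, so 1 implies 2 by Theorem 3. Theorem 1 shows that 3 implies 1. ∎

## 6 Extension to Input Quantization

Suppose the actuator receives $U=\nu\,\bar q(V/\nu)$, where the controller selects $V\in\mathbb R$ and a separate zoom $\nu>0$. We assume only that the known map $\bar q:\mathbb R\to\mathbb R$ takes a positive value, a negative value and the value zero. Every input quantizer of [KB] has this property, for any $\Delta<M$.

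**Theorem 4.** *Theorem 1(i), Theorem 1(ii) and Theorem 2(b) remain valid when the input is also quantized in this way, with step functions $V$ and $\nu$. The dwell times in those statements still refer to the state readings. If $X$ is measured exactly, Assumptions 1 and 2 alone suffice for (9).*

*Proof.* In each of these designs, $U$ is a step function. Choose $z_0,z_+,z_-$ with $\bar q(z_0)=0$ and $\bar q(z_-)<0<\bar q(z_+)$. The value $U=0$ is produced by $\nu=1$ and $V=z_0$. A value $c\ne0$ is produced by $\nu=c/\bar q(z_\pm)$ and $V=\nu z_\pm$, where the sign is that of $c$. The closed-loop trajectories are therefore unchanged.

If $X$ is measured exactly, the controller applies the three-level quantizer of Section 2.2 to it and uses Theorem 1. ∎

## 7 Conclusions

With a zooming quantizer of finite ambiguity, a delayed plant can be globally stabilized whenever it can be stabilized from exact measurements. Among continuous semialgebraic quantizers with a dead zone, exactly those of finite ambiguity have this property for all plants. In the globally Lipschitz, exponentially stabilizable case, the remaining quantizers are covered by the condition $b_3\kappa_0e^{LD}\Delta/M<1$.

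Several questions remain open. For general quantizers, the scan in Lemma 1 comes from a compactness argument, and Theorem 1(i) gives no lower bound on the time between readings. We have not shown that condition (a) of Theorem 2 is sharp, and we have not studied disturbances or model errors.
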